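# Top-κ Selection with Bounded Pairwise Comparisons: The Price of Learning the Optimal Budget Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to select the $\kappa$ alternatives with the highest Borda scores among $K$, using sequentially chosen comparisons whose outcomes have arbitrary unknown distributions on $[0,1]$. Groves and Branke showed that their pairwise Optimal Computing Budget Allocation method finds the correct subset in the limit of an infinite budget. We give a different procedure with a finite-sample optimality guarantee. Let $\alpha\le 0.1$ be the permitted error probability, let $\ell=\log(1/\alpha)$, and let $T^*\ell$ be the first-order information-theoretic budget of the instance. Whenever the best subset is unique, our expected budget is at most $T^*(\ell+\tilde O(\sqrt{K\ell}+\Psi))$. Here $\Psi\le K$ is an explicit function of $K,\kappa,\ell$, and $\tilde O$ hides powers of $\log(KT^*\ell)$. Conversely, every procedure with error probability at most $\alpha$ needs $\Omega(T^*(\ell+\Psi))$ comparisons on some binary instance. Over instances with score gap at least $K^{-3}$, this determines the best worst-case ratio to $T^*\ell$ within a factor $O(\log^3K)$, for all $K$, $\kappa$ and $\alpha\le0.1$.

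*Keywords:* Preference learning, subset selection, budget allocation, sample complexity

## 1. Introduction

Many selection tasks, such as shortlisting players or candidate designs, allow alternatives to be assessed only against one another. The results are noisy and may contain cycles. It is then natural to measure an alternative by its total expected result against all the others, and to seek the $\kappa$ best alternatives with as few comparisons as possible.

Groves and Branke (2019) proposed two myopic methods for this problem, POCBAm and PKG. Their main theoretical result, Proposition 1, states that POCBAm is asymptotically optimal in the sense of *consistency*: every pair is sampled infinitely often, so the selection is eventually correct. Uniform sampling has the same property, and it gives no bound on the budget.

The pure exploration literature uses a stronger notion. Each instance has a constant $T^*$, the cost of its optimal allocation, and a procedure is optimal if its expected budget is $(1+o(1))T^*\ell$ as $\ell=\log(1/\alpha)\to\infty$ with the instance fixed. That limit ignores the cost of *finding* the allocation among $K(K-1)/2$ pairs. We determine, up to logarithms, how much this cost can inflate the budget.

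We assume bounded outcomes, a unique best subset and $\alpha\le0.1$. No transitivity, parametric form or lower bound on the variances is needed. The paper makes three contributions.

1. We construct a procedure with error probability at most $\alpha$ and expected budget at most
$$T^*\big[\ell+C\big(\sqrt{K\ell\Lambda^3}+\Psi\Lambda^3\big)\big],\qquad \Lambda=\log(KT^*\ell),$$
where $C$ is an absolute constant and $\Psi\le K$ is given by (2.2). The leading constant is exact, and the remainder depends on the outcome distributions only through $T^*$ (Theorem 1).
2. We show that every procedure with error probability at most $\alpha$ needs $\Omega(T^*\Psi)$ comparisons on some binary instance, for every $K$ and $\kappa$ (Theorem 2).
3. For score gaps of at least $K^{-3}$, we deduce that the best worst-case ratio to $T^*\ell$ is $1+\Psi/\ell$, within a factor $O(\log^3K)$ (Corollary 1). To this accuracy the ratio is
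$$1+\min\Big\{\frac K\ell,\frac{K^{2/3}}{\ell^{1/3}}\Big\}\ \text{ for }\kappa=1,\qquad 1+\sqrt{\frac K\ell}\ \text{ for }\kappa=\lfloor K/2\rfloor .$$
For every $\kappa$, it tends to $1$ if $\ell/(K\log^3K)\to\infty$ and diverges if $\ell/K\to0$.

The upper bound concerns our procedure. We claim no rate for POCBAm or PKG themselves.

Section 2 sets out the problem and Section 3 reviews earlier work. Section 4 describes and analyses the procedure, Section 5 proves the lower bound, and Section 6 concludes. Two lemmas are proved in the Appendix.

## 2. Problem Definition

There are $K\ge2$ alternatives, and $1\le\kappa<K$. Comparing $i$ with $j$ returns an independent copy of a random variable $X_{i,j}\in[0,1]$, where $X_{j,i}=1-X_{i,j}$. Its law is $\nu_{i,j}$, its mean $\mu_{i,j}$ and its variance $\sigma_{i,j}^2$. The collection $\nu$ of these laws is an *instance*. This covers binary preferences and, after rescaling, value-based results with a known bound.

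The Borda score of $i$ is $S_i=\sum_{j\ne i}\mu_{i,j}$. Write $S_{(1)}\ge\dots\ge S_{(K)}$ for the ordered scores and $\Delta=S_{(\kappa)}-S_{(\kappa+1)}$ for the gap. When $\Delta>0$, let $I$ be the set of the $\kappa$ best alternatives.

A procedure chooses pairs sequentially, stops after $\tau$ comparisons and returns a set. It is *$\alpha$-correct* if, on every instance with $\Delta>0$, it stops almost surely and returns $I$ with probability at least $1-\alpha$. Throughout, $0<\alpha\le0.1$ and $\ell=\log(1/\alpha)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Definition 2.1.** An *allocation* gives a real number $n_e\ge0$ to each unordered pair $e$. It *separates* $(p,q)$ if
$$\sum_e n_e\,\mathrm{KL}(\nu_e,\nu'_e)\ge1\quad\text{for every instance $\nu'$ with }S_q(\nu')\ge S_p(\nu'),$$
where $0\cdot\infty=0$. The constant $T^*=T^*(\nu)$ is the infimum of $\sum_en_e$ over allocations that separate every $(p,q)$ with $p\in I$ and $q\notin I$.

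We call an ordered pair an *arc*. Let $A_{p,q}$ consist of the arcs $(p,j)$, $j\ne p$, and $(j,q)$, $j\neq q$. These $2K-3$ arcs belong to distinct unordered pairs. Put $c_a=2$ for $a=(p,q)$ and $c_a=1$ for the others. Then
$$S_p-S_q=\sum_{a\in A_{p,q}}c_a\mu_a-(K-1).\tag{2.1}$$

The overhead in our results is
$$\Psi=K\max\Big\{\Big(\frac\ell u\Big)^{2/3},\Big(\frac\ell v\Big)^{1/2}\Big\},\tag{2.2}$$
where
$$k=\min\{\kappa,K-\kappa\},\qquad u=\max\{\ell,k,\sqrt K\},\qquad v=\max\{\ell,k,K^{2/3}\ell^{1/3}\}.$$
We always have $\min\{K,\sqrt{K\ell}\}\le\Psi\le K$. If $k\le\sqrt K$, then $\Psi=\min\{K,(K\ell)^{2/3}\}$.

Write $\mathrm{kl}$ for the Bernoulli divergence. We use the standard inequalities
$$\mathrm{KL}(\nu_a,\nu'_a)\ge \mathrm{kl}(\mu_a,\mu_a'),\qquad \mathrm{kl}(x,y)\ge\frac{(x-y)^2}{2\max\{x,y\}},\qquad \mathrm{kl}(1,y)\ge1-y.\tag{2.3}$$

For $i\in I$, put $g_i=S_i-S_{(\kappa+1)}$ and $H_i=S_i$. For $i\notin I$, put $g_i=S_{(\kappa)}-S_i$ and $H_i=K-1-S_i$.

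**Lemma 1.** *Suppose $\Delta>0$.*

*(a) Every $\alpha$-correct procedure has $\mathbb E\tau\ge T^*(\ell-1)$.*

*(b) The allocation $n_e\equiv K/D^2$ separates every $(p,q)$ with $S_p-S_q\ge D>0$. Moreover, $1\le (K-1)/\Delta\le T^*\le K^3/\Delta^2$.*

*(c) There are $t_1,\dots,t_K>0$ with $\sum_it_i\le4T^*$ such that, for every $i$,*
$$\max\Big\{1,\frac{H_i}{g_i}\Big\}\le2t_i\log K,\qquad \sum_{j\ne i}\min\Big\{\frac{\sigma_{i,j}^2}2,\frac{\sigma_{i,j}}{\sqrt{t_i}}\Big\}\le g_i .$$

*(d) Every $H_i$ is at least $k/2$. For $y\ge0$, at most $4y+2$ indices have $H_i\le y$.*

Part (a) is the classical lower bound of Garivier and Kaufmann (2016). Summing the first inequality of (c) gives
$$K\le8T^*\log K,\qquad \sum_iH_i/g_i\le8T^*\log K.\tag{2.4}$$

## 3. Related Work

### 3.1. Static Sampling

Shah and Wainwright (2018) analyse selection by counting wins when the comparisons are not chosen adaptively. The optimal allocation of a budget for known distributions is the subject of OCBA (Chen et al., 2008) and of its large deviations counterpart (Glynn and Juneja, 2004). Xiao et al. (2023) study budget allocation for pairwise comparisons. Such optimal allocations depend on unknown quantities, and our concern is the cost of learning them.

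### 3.2. Active Sampling

Besides POCBAm and PKG, methods for Borda selection include racing (Busa-Fekete et al., 2013) and Thompson sampling heuristics (Li et al., 2024). Heckel et al. (2019) obtain a budget of order $\ell\sum_i(K/g_i)^2$ up to logarithms, and prove it nearly optimal when the winning probabilities stay away from 0 and 1. In general it can be far above $T^*\ell$: in Section 5.2 the ratio is at least $cK^3$. Jamieson et al. (2015) exploit sparse differences between alternatives.

Asymptotic attainment of $T^*\ell$ goes back to Garivier and Kaufmann (2016). Wang et al. (2021) give a general method that applies to duelling bandits, and Goldberger and Rudi (2026) treat top-$\kappa$ selection under latent utility models. Degenne and Serré (2026) attain the asymptotic bound in very general models and leave the second-order term open.

The closest finite-sample results are those of Degenne et al. (2019) and Poiani et al. (2025). They assume one-parameter exponential families, and their remainders involve further problem-dependent constants. Applied here, they treat each of the $K(K-1)/2$ pairs as an arm. Both papers leave the optimal behaviour at finite confidence open.

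Simchowitz et al. (2017) and Chen et al. (2017) showed, for other problems, that $T^*\ell$ can understate the budget at moderate confidence. Saad et al. (2026) describe a related trade-off between exploration and certification for Condorcet winners. We know of no earlier matching bounds on this effect for Borda selection.

Our procedure borrows several ideas. Its first stage combines successive accepts and rejects (Bubeck et al., 2013) with Neyman allocation, whose learning cost in stratified sampling was studied by Carpentier and Munos (2012). Its analysis uses Landau's (1953) counting argument. The second stage multiplies betting supermartingales (Waudby-Smith and Ramdas, 2024) across strata, as in Spertus et al. (2024). It also uses the duality of Honda and Takemura (2010) and the portfolio argument of Blum and Kalai (1999). Its sampling rule applies multiplicative weights (Freund and Schapire, 1999) to the optimistic game of Degenne et al. (2019).

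## 4. Algorithm Details

The procedure has two components. A race proposes a subset, and a myopic rule certifies it. Every call and every attempt below uses fresh samples.

### 4.1. Stratified Racing (RACE)

Fix a confidence parameter $b\ge1$. An *attempt of size $n$* for alternative $i$ draws $n$ copies of an unbiased estimate $Y$ of $S_i$.

- If $n<K$, take $Y=(K-1)X_{i,j}$ with the opponent $j$ chosen uniformly.
- If $n\ge K$, first run a pilot. For each $j\neq i$, let $\hat\sigma_j^2$ be the average of $(X-X')^2/2$ over $\lfloor n/K\rfloor$ independent pairs of samples of $X_{i,j}$, and take one further sample $X^0_j$. Set
$$w_j=\frac1{2(K-1)}+\frac{\hat\sigma_j}{2\sum_l\hat\sigma_l},$$
with $w$ uniform if every $\hat\sigma_l$ is zero. Each copy of $Y$ then draws $j$ from $w$ and equals $\sum_lX_l^0+(X_{i,j}-X^0_j)/w_j$.

An attempt uses between $n$ and $4n$ comparisons. Let $\bar Y$ and $V$ be the mean and unbiased sample variance of the copies, and put
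$$\mathrm{rad}=\sqrt{2Vb/n}+19Kb/n.$$
The routine ESTIMATE$(i,\gamma)$ makes attempts of sizes $2,4,8,\dots$ and returns the first $\bar Y$ with $\mathrm{rad}\le\gamma$.

**RACE Procedure**

> INPUT: Confidence parameter $b\ge1$, integer budget $Q\ge K$.
>
> INITIALIZE: All alternatives are active and none is accepted.
>
> FOR $\gamma=K/2,K/4,\dots$ DO:
> 1. Set $\hat S_i=$ ESTIMATE$(i,\gamma)$ for each active $i$.
> 2. Let $\kappa'$ be $\kappa$ minus the number accepted. Let $y$ and $y'$ be the $\kappa'$th and $(\kappa'+1)$th largest active estimates.
> 3. If $y-y'>3\gamma$, RETURN the accepted alternatives and the $\kappa'$ active ones with the largest estimates.
> 4. Accept each active $i$ with $\hat S_i>y+2\gamma$, and reject each with $\hat S_i<y'-2\gamma$. These become inactive.
>
> GIVE UP as soon as a $(Q+1)$th comparison would be needed.

The alternatives attaining $y$ and $y'$ stay active, so step 2 is always well defined.

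### 4.2. Myopic Certification (CERTIFY)

This component receives a candidate set $J$ of size $\kappa$, a threshold $z\ge1$ and an integer budget $B\ge K$. Like POCBAm, it samples the pair that most improves a measure of the remaining risk. Set
$$h=\frac1{4B},\quad R=\log(4B),\quad \varepsilon=\min\Big\{\frac18,\sqrt{\frac{KR^3}z}\Big\},\quad \beta=\frac{8R^2}\varepsilon,\quad\eta=\frac\varepsilon R .$$

A *scenario* $\omega=(p,q,x)$ describes one way in which $J$ might be wrong. It consists of $p\in J$, $q\notin J$ and grid values $x_a\in\{h,2h,\dots,1\}$ for $a\in A_{p,q}$, subject to
$$\sum_ac_ax_a\le(K-1)(1+2h).$$
There are at most $K^2(4B)^{2K-3}\le e^{2KR}$ scenarios.

Let $X_a^{(1)},X_a^{(2)},\dots$ be the successive results on arc $a$, and let $N_a$ be the number observed so far. Define
$$W_a(x,n)=\frac1{1-h}\int_0^{1-h}\prod_{l=1}^n\Big(1-\lambda+\lambda\frac{X_a^{(l)}}x\Big)d\lambda .$$
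The evidence against $\omega$ is $L_\omega=\sum_{a\in A_{p,q}}\log W_a(x_a,N_a)$.

The optimistic gain from one more sample is $U_a(x,0)=R$ and, for $n\ge1$,
$$U_a(x,n)=\min\Big\{R,\max\Big\{0,\frac{\log W_a(x,n)+\beta}n\Big\}\Big\}.$$
Put $U_\omega(e)=U_a(x_a,N_a)$ if $e$ is the pair underlying an arc $a\in A_{p,q}$, and $U_\omega(e)=0$ otherwise.

**CERTIFY Procedure**

> INPUT: Candidate $J$, threshold $z$, budget $B$.
>
> INITIALIZE: Weights $\pi_\omega=1$ for all scenarios.
>
> REPEAT at most $B$ times:
> 1. Choose a pair $e$ that maximises $\sum_\omega\pi_\omega\big(1-\exp(-\eta U_\omega(e))\big)$.
> 2. Multiply each $\pi_\omega$ by $\exp(-\eta U_\omega(e))$.
> 3. Sample $e$ and update the statistics.
> 4. If $\min_\omega L_\omega\ge z$, ACCEPT $J$ and stop.
>
> GIVE UP if $J$ has not been accepted.

The weights factor over arcs, and the grid values obey a single sum constraint. Steps 1 and 4 can therefore be evaluated by dynamic programming, with a number of arithmetic operations polynomial in $K$ and $B$.

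The complete procedure runs in rounds. Write $u_0=\max\{k,\sqrt K\}$.

**RACE-AND-CERTIFY Procedure**

> INPUT: $K$, $\kappa$, $\alpha$.
>
> FOR $r=1,2,\dots$ DO:
> 1. Set $Q_r=K2^r$ and $B_r=(\lceil\ell\rceil Q_r)^5$.
> 2. If $\ell\le u_0$, run RACE with $b_r=\ell+3\log B_r$ and budget $Q_r$. If it produces a set, RETURN that set.
> 3. If $\ell>u_0$, run RACE with $b_r=3\log B_r$ and budget $Q_r$. If it produces a set $J$, run CERTIFY$(J,\ell+r,B_r)$, and RETURN $J$ if it is accepted.

### 4.3. Finite-Sample and Asymptotic Optimality

We analyse the two components and then combine them. Define
$$v_b=\max\{k,K^{2/3}b^{1/3}\},\qquad \Phi(b)=K\Big[\frac b{u_0}+\Big(\frac b{u_0}\Big)^{2/3}+\Big(\frac b{v_b}\Big)^{1/2}\Big].$$

**Proposition 1.** *Suppose $\Delta>0$. There is an event $\mathcal G$ of probability at least $1-4Qe^{-b}$ with the following properties.*

*(i) On $\mathcal G$, if RACE returns a set, then that set is $I$ and $T^*\le Q^3$.*

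*(ii) $\mathbb P(\mathcal G\text{ holds and RACE gives up})\le C\,T^*\Phi(b)\log K\,\log(2T^*)/Q$.*

*Proof.* Consider the race with its budget limit removed.

*Step 1: accuracy.* Theorem 4 of Maurer and Pontil (2009), applied to both tails, states the following. For $n\ge2$ i.i.d. variables in $[0,1]$ with sample variance $V$, the sample mean is within $\sqrt{2Vb/n}+7b/(3(n-1))$ of its expectation with probability at least $1-4e^{-b}$.

Given the past and the pilot, the copies of $Y$ are i.i.d. with mean $S_i$ and lie in an interval of length $4K$. Hence each attempt is *accurate*, meaning $|\bar Y-S_i|\le\mathrm{rad}$, with conditional probability at least $1-4e^{-b}$. Let $\mathcal G$ be the event that none of the first $Q$ attempts is inaccurate.

*Step 2: eliminations.* While all attempts are accurate, accepted alternatives have $S_i>S_{(\kappa)}$ and rejected ones have $S_i<S_{(\kappa+1)}$. Indeed, if this holds at the start of a phase, then $|y-S_{(\kappa)}|\le\gamma$ and $|y'-S_{(\kappa+1)}|\le\gamma$, so step 4 of RACE preserves it.

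If such a phase returns a set, that set is therefore $I$, and $\Delta>\gamma$. If this happens within $Q$ comparisons, then $\gamma\ge\mathrm{rad}\ge K/Q$. Lemma 1(b) gives $T^*\le KQ^2\le Q^3$, which proves (i).

If the phase does not return and $i\in I$ stays active, then
$$S_i\le y+3\gamma\le y'+6\gamma\le S_{(\kappa+1)}+7\gamma .$$
The case $i\notin I$ is symmetric. So every call ESTIMATE$(i,\gamma)$ begun before the first inaccurate attempt has $\gamma\ge g_i/14$. This also holds in the first phase, since $g_i\le K$. For each $i$ there are at most $\log_2(14K/\Delta)\le\log_2(28T^*)$ such calls.

*Step 3: the cost of one call.* Take $t_i$ from Lemma 1(c). We claim that a call with $\gamma\ge g_i/14$ has expected cost at most $CM_i$, where
$$M_i=bt_i+\frac{bK}{g_i}+K\Big(\frac{b\sqrt{t_i}}{g_i}\Big)^{2/3}+K\min\Big\{1,\frac{bH_i}{g_i^2}\Big\}.$$
Drop the index $i$. For $n<K$ we have $Y\in[0,K-1]$, so $\mathbb EV\le S(K-1-S)\le KH$.

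For $n\ge K$, put $m=\lfloor n/K\rfloor\ge n/(2K)$. The $X_j^0$ are independent of $w$, so $\mathbb EV\le2\,\mathbb E\sum_j\sigma_j^2/w_j$. A Chernoff bound gives
$$\mathbb P(\hat\sigma_j^2<\sigma_j^2/2)\le e^{-m\sigma_j^2/4}.$$
On that event use $1/w_j\le2K$. Off it use $\sigma_j^2/w_j\le2\sqrt2\,\sigma_j\sum_l\hat\sigma_l$. Since $\mathbb E\hat\sigma_l\le\sigma_l$,
$$\mathbb EV\le4K\sum_j\sigma_j^2e^{-m\sigma_j^2/4}+6\Big(\sum_j\sigma_j\Big)^2 .$$

By Lemma 1(c), the opponents with $\sigma_j\le2/\sqrt t$ satisfy $\sum\sigma_j^2\le2g$, and hence $\sum\sigma_j\le\sqrt{2Kg}$. The other opponents satisfy $\sum\sigma_j\le g\sqrt t$. Using $\sigma e^{-m\sigma^2/4}\le m^{-1/2}$, we obtain
$$\mathbb EV\le C\big(Kg+g^2t+Kg\sqrt{Kt/n}\big).$$

An attempt ends the call if $19Kb/n\le\gamma/2$ and $V\le\gamma^2n/(8b)$. By Markov's inequality, this has probability at least $3/4$ whenever $n\ge CM_i$. For the case $n<K$, note that $M_i\le n<K$ forces the minimum in $M_i$ to equal $bH_i/g_i^2$. The attempts are independent, their sizes double, and $M_i\ge1$. The claim follows.

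*Step 4: summing over alternatives.* First,
$$\sum_i1/g_i\le CT^*\log K/u_0.\tag{4.1}$$
If $u_0=k$, this follows from $H_i\ge k/2$ and (2.4). If $u_0=\sqrt K$, at most $6\sqrt K$ indices have $H_i\le\sqrt K$, and each has $1/g_i\le1/\Delta\le2T^*/K$. The remaining indices are covered by (2.4).

By (4.1) and $u_0\le K$, the first two terms of $M_i$ sum to at most $C(Kb/u_0)T^*\log K$. For the third term, Hölder's inequality gives
$$\sum_it_i^{1/3}g_i^{-2/3}\le\Big(\sum_it_i\Big)^{1/3}\Big(\sum_i1/g_i\Big)^{2/3}\le CT^*\log K/u_0^{2/3}.$$
For the fourth, use $\min\{1,x\}\le\sqrt x$ and (2.4). For any $y>0$,
$$\sum_i\min\{1,bH_i/g_i^2\}\le\#\{i:H_i<y\}+8\sqrt{b/y}\;T^*\log K.$$
At $y=k/2$ the count is zero. At $y=K^{2/3}b^{1/3}$ it is at most $6y=6K\sqrt{b/y}\le48\sqrt{b/y}\,T^*\log K$. Taking the better choice of $y$, we conclude that
$$\sum_iM_i\le CT^*\Phi(b)\log K.$$

Let $Z$ be the total cost of the calls begun before the first inaccurate attempt. Steps 2 to 4 give $\mathbb EZ\le CT^*\Phi(b)\log K\log(2T^*)$. Each attempt uses at least two comparisons, so the first $Q+1$ comparisons belong to the first $Q$ attempts. Giving up on $\mathcal G$ therefore implies $Z>Q$, and Markov's inequality proves (ii). $\square$

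To analyse CERTIFY, define for each arc $a$ and grid value $x$
$$f_\lambda=\log(1-\lambda+\lambda X_a/x)\in[-R,R],\qquad d_a(x)=\max_{0\le\lambda\le1-h}\mathbb Ef_\lambda\in[0,R].$$
Let $f$ denote $f_\lambda$ at a maximiser. The derivative towards any other $\lambda$ is nonpositive, which reads
$$\mathbb E\,e^{f_\lambda-f}\le1\qquad(0\le\lambda\le1-h).\tag{4.2}$$

**Lemma 2.** *With probability at least $1-B^{-2}$, for all arcs $a$, grid values $x$ and $n\le B$,*
$$|\log W_a(x,n)-nd_a(x)|\le\varepsilon nd_a(x)+\beta.$$

**Proposition 2.** *Suppose $\Delta>0$. If $J\ne I$, CERTIFY accepts with probability at most $e^{-z}$. If $J=I$, then on the event of Lemma 2 it accepts within*
$$\bar t=T^*\big(z+C\sqrt{KzR^3}+CKR^3\big)$$
*comparisons, provided that $\bar t\le B$.*

*Proof.* If $J\neq I$, choose $p\in J\setminus I$ and $q\in I\setminus J$. For $a\in A_{p,q}$, let $x_a$ be the smallest grid value that is at least $\mu_a$. By (2.1) and $\sum_ac_a=2(K-1)$, this is a scenario $\omega$. Every factor $1-\lambda+\lambda X_a/x_a$ has mean at most one. So $\exp(L_\omega)$ is a nonnegative supermartingale starting at one, and Ville's inequality bounds the acceptance probability by $e^{-z}$.

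Now let $J=I$. Put $d_\omega(e)=d_a(x_a)$ if $e$ underlies $a\in A_{p,q}$, and $d_\omega(e)=0$ otherwise.

*Step 1: some pair is always informative.* Fix a scenario and one of its arcs. Taking $\lambda=0$ and $\lambda=1-h$ in (4.2) gives
$$\mathbb Ee^{-f}\le1,\qquad \mathbb E[X_ae^{-f}]\le x_a/(1-h).$$
Let $\nu_a'$ be the measure $\frac{1-h}{1+2h}e^{-f}\nu_a$, completed to a probability measure by an atom at zero. Its mean is at most $x_a/(1+2h)$, and
$$\mathrm{KL}(\nu_a,\nu'_a)\le d_a(x_a)+\log\frac{1+2h}{1-h}\le d_a(x_a)+\frac1B .$$
Make this change on every arc of $A_{p,q}$. By (2.1), the resulting instance has $S_q\ge S_p$.

Thus any allocation in the infimum defining $T^*$, with total $T$, satisfies $\sum_e(n_e/T)d_\omega(e)\ge1/T-1/B$ for every $\omega$. Averaging over scenarios and letting $T\downarrow T^*$ gives, for any nonnegative weights,
$$\max_e\sum_\omega\pi_\omega d_\omega(e)\ge\Big(\frac1{T^*}-\frac1B\Big)\sum_\omega\pi_\omega.\tag{4.3}$$

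*Step 2: the weights decay.* On the event of Lemma 2, for $1\le n\le B$,
$$(1-\varepsilon)d_a(x)\le U_a(x,n)\le(1+\varepsilon)d_a(x)+2\beta/n.\tag{4.4}$$
The left inequality also holds at $n=0$. Since $0\le\eta U_\omega(e)\le\varepsilon$,
$$1-\exp(-\eta U_\omega(e))\ge(1-\varepsilon)^2\eta\,d_\omega(e).$$
By (4.3), each step multiplies the total weight by at most $\exp\{-\eta(1-\varepsilon)^2(1/T^*-1/B)\}$. The initial total is at most $e^{2KR}$. So after $t\le B$ steps, every scenario satisfies
$$G_\omega:=-\eta^{-1}\log\pi_\omega\ge(1-\varepsilon)^2t/T^*-1-2KR^2/\varepsilon .$$

*Step 3: small weight implies evidence.* By construction, $G_\omega=\sum_a\sum_{n<N_a}U_a(x_a,n)$, where $a$ runs over fewer than $2K$ arcs. Put $D_\omega=\sum_aN_ad_a(x_a)$. From (4.4), the bound $\sum_{n=1}^B1/n\le R$ and Lemma 2,
$$G_\omega\le(1+\varepsilon)D_\omega+2K(R+2\beta R),\qquad L_\omega\ge(1-\varepsilon)D_\omega-2K\beta .$$
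Hence $\min_\omega L_\omega\ge(1-4\varepsilon)t/T^*-CKR^3/\varepsilon$. This is at least $z$ once
$$t\ge T^*(1+8\varepsilon)(z+CKR^3/\varepsilon).$$
Substituting the value of $\varepsilon$ gives the result. $\square$

**Theorem 1.** *Let $1\le\kappa<K$ and $0<\alpha\le0.1$. RACE-AND-CERTIFY is $\alpha$-correct for outcomes in $[0,1]$. On every instance with $\Delta>0$,*
$$\mathbb E\tau\le T^*\Big[\ell+C\big(\sqrt{K\ell\Lambda^3}+\Psi\Lambda^3\big)\Big],\qquad\Lambda=\log(KT^*\ell).$$

*Proof.* If $\ell\le u_0$, Proposition 1 bounds the error probability by $\sum_r4Q_re^{-b_r}\le\alpha\sum_rB_r^{-2}\le\alpha$. Otherwise, Proposition 2 bounds it by $\sum_re^{-\ell-r}\le\alpha$.

Call a round *faulty* if $\mathcal G$ fails, or if CERTIFY is run and the event of Lemma 2 fails. Given that round $r$ is reached, it is faulty with probability at most $2B_r^{-2}$.

Suppose RACE returns a set in a round that is not faulty. Then the set is $I$ and $T^*\le Q_r^3$. The bound of Proposition 2 for that round therefore satisfies
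$$\bar t_r\le C(\ell Q_r)^4\log^3(4B_r)\le CB_r^{4/5}\log^3(4B_r).$$
This is at most $B_r$ once $B_r\ge B_*$, for an absolute constant $B_*$. Such a round is then the last.

The ratio $\Phi(b)/b$ is nonincreasing. If $\ell\le u_0$, then $u=u_0$ and $v=v_\ell$, so $\Phi(b_r)\le(b_r/\ell)\Phi(\ell)\le3\Psi b_r/\ell$. If $\ell>u_0$, then $\Psi=K$, so $\Phi(b_r)\le b_r\Phi(1)\le3\Psi b_r$. In both cases $\Phi(b_r)\le C\Psi\log B_r$.

For $B_r\ge B_*$, the conditional probability of continuing past round $r$ is thus at most
$$2B_r^{-2}+CT^*\Psi\Lambda^2(\log B_r)/Q_r .$$
By (2.4) and $1\le\Psi\le K$, there is $r_0\ge1$ with $Q_{r_0}\le CT^*\Psi\Lambda^3$ and $B_{r_0}\ge B_*$ such that this probability is at most $1/4$ for all $r\ge r_0$. The last round $\hat r$ therefore satisfies
$$\mathbb P(\hat r\ge r_0+j)\le4^{-j}\qquad(j\ge0).$$
In particular, the procedure stops almost surely. The expected cost of all races is at most $\sum_rQ_r\mathbb P(\hat r\ge r)\le4Q_{r_0}$.

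Certification is used only when $\ell>u_0$, in which case $\Psi=K$. Its expected cost in faulty rounds is at most $\sum_r2/B_r\le1$. Its cost in rounds with $B_r<B_*$ is at most $2B_*$. Any other certification occurs in the last round and costs at most $\bar t_{\hat r}$. For $r\le r_0+j$, both $r$ and $\log(4B_r)$ are at most $C(\Lambda+j)$, so
$$\bar t_r\le T^*\big[\ell+C\sqrt{K\ell}\,(\Lambda+j)^{3/2}+CK(\Lambda+j)^3\big].$$
Averaging against the geometric tail of $\hat r$ completes the proof. $\square$

With Lemma 1(a), Theorem 1 gives $\mathbb E\tau/\ell\to T^*$ on each instance as $\alpha\to0$. It also yields consistency in the sense of Groves and Branke. Run the procedure repeatedly with $\alpha=10^{-1},10^{-2},\dots$ and recommend the latest output. By the Borel–Cantelli lemma, the recommendation is eventually correct almost surely.

## 5. Hard Scoring Models

We now show that the term $\Psi$ cannot be reduced. In the instances below, several challengers trail the leader only because of a few awkward opponents. The optimal allocation concentrates on those opponents, but a procedure has to search for them.

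**Theorem 2.** *Let $1\le\kappa<K$ and $0<\alpha\le0.1$. For every $\alpha$-correct procedure there is a binary instance with $\Delta\ge K^{-3}$ on which*
$$\mathbb E\tau\ge c\,T^*(\ell+\Psi).$$
*This holds even if the procedure is $\alpha$-correct only on binary instances.*

*Proof.* By Lemma 1(a), whose proof covers the binary restriction, it suffices to show $\mathbb E\tau\ge cT^*\Psi$. Reversing all outcomes exchanges $\kappa$ and $K-\kappa$, so assume $\kappa=k\le K/2$.

Let $c_0$ be a sufficiently small absolute constant. If $\ell>c_0K$, then $\Psi\le\ell/c_0$, and Lemma 1(a) on a deterministic transitive instance suffices. So assume $\ell\le c_0K$. This implies $K\ge2/c_0$ and $u,v\le K$. Section 5.1 gives a general construction, and Sections 5.2 and 5.3 derive the two terms of (2.2) from it.

### 5.1. The Cost of Searching

Choose an even integer $m$, an integer $s$ and a probability $\theta$ with
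$$2\le m\le K/100,\qquad64\ell\le s\le K/100,\qquad0<\theta\le1.\tag{5.1}$$
Put $d=4\sqrt{\ell s}$, so that $1\le d\le s/2$. Divide the alternatives into $\kappa-1$ *champions*, one *leader*, $m$ *challengers* and $F=K-\kappa-m\ge0.49K$ *fillers*.

- Champions always beat non-champions, and play a fixed deterministic tournament among themselves.
- The leader and challengers play a deterministic tournament in which each wins $m/2$ games.
- The fillers play a deterministic tournament in which each wins at most $F/2$ games.
- The leader and each challenger $i$ have a set $Z_i$ of fillers. Alternative $i$ loses to each member of $Z_i$ with probability $\theta$, and always beats the other fillers. The leader's set is fixed and has size $s$.

The leader and challengers have scores $F+m/2-\theta|Z_i|$. Champions score at least $F+m+1$. Fillers score at most $F/2+m+1$, which is at least $K/5$ below the leader.

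Call an instance *regular* if $s+d\le|Z_i|\le s+3d$ for every challenger. Its best subset $I_0$ consists of the champions and the leader, and $\Delta\ge\theta d$. If one challenger instead has $|Z_i|<s$, that challenger replaces the leader in the unique best subset. We claim that on some regular instance
$$\mathbb E\tau\ge c\,mK/\theta.\tag{5.2}$$

Put $\varphi_+=(s+2d)/F$ and $\varphi_-=(s-d)/F$. Under the law $P$, draw the challengers' sets independently. Each includes every filler independently with probability $\varphi_+$, and is conditioned to have a regular size. Fix a challenger $i$. Let $P_\pm$ be the same law, except that $Z_i$ uses the probability $\varphi_\pm$ and is not conditioned. Chebyshev's inequality and a Chernoff bound give
$$P_+(\text{regular})\ge1-2s/d^2\ge0.9,\qquad P_-(|Z_i|\ge s)\le e^{-d^2/(2s)}\le\alpha .$$

Let $N_i$ count the comparisons of $i$ with fillers, and put $n_0=F/(4000\theta)$. Suppose that $P(N_i\le n_0)\ge0.9$. Let $E$ be the event that the procedure returns $I_0$ with $N_i\le n_0$. Then $P(E)\ge0.8$, so $P_+(E)\ge0.72$, whereas $P_-(E)\le2\alpha$. Since $\ell\ge\log10$,
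$$\mathrm{kl}(P_+(E),P_-(E))\ge0.72(\ell-\log2)-\log2\ge\ell/6.\tag{5.3}$$

Now halt the procedure just before $N_i$ would exceed $n_0$. This does not change $E$. Generate each comparison of $i$ with a filler $j$ by tossing a fresh coin with heads probability $\theta$. Let $i$ lose exactly when the coin shows heads and $j\in Z_i$.

Consider an observer who sees the whole run, all the other sets and each coin. On heads, the observer also learns whether $j\in Z_i$. Under both $P_+$ and $P_-$, unrevealed memberships remain independent with their prior probabilities. The expected number of revealed memberships is at most $\theta n_0$. By the chain rule, the divergence between the observer's two laws is at most
$$\theta n_0\,\mathrm{kl}(\varphi_+,\varphi_-)\le\theta n_0\frac{(\varphi_+-\varphi_-)^2}{\varphi_-(1-\varphi_-)}\le\theta n_0\frac{36d^2}{sF}=0.144\,\ell .$$
By data processing, this contradicts (5.3).

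Hence $\mathbb E_PN_i\ge n_0/10$ for every challenger. Summing gives $\mathbb E_P\tau\ge mn_0/10$. Since $P$ is supported on regular instances, (5.2) follows.

### 5.2. Rare Upsets

Take $\theta=K^{-3}$ and $s=\lceil64u^{2/3}\ell^{1/3}\rceil$, and let $m$ be the largest even integer at most $K/u$. We have $2\le K/u\le\sqrt K$ and $64\ell\le s\le65c_0^{1/3}K$, so (5.1) holds. Moreover,
$$m\ge K/(2u),\qquad d\ge32u^{1/3}\ell^{2/3},\qquad m(\kappa+m+s^2/d)\le CK.\tag{5.4}$$

On a regular instance, add together three allocations:

1. $K$ on every pair;
2. $4/(\theta d)$ on every pair that the leader always wins or a challenger always loses;
3. $36s/(\theta d^2)$ on each of the at most $3ms$ pairs with a random outcome.

By Lemma 1(b), the first separates every $(p,q)$ with $S_p-S_q\ge1$. This leaves the case where $p$ is the leader and $q$ is a challenger.

If $S_q(\nu')\ge S_p(\nu')$, then (2.1) gives $\sum_{a\in A_{p,q}}c_a\delta_a\ge\theta d$, where $\delta_a=\max\{0,\mu_a-\mu'_a\}$. Arcs with $\mu_a=0$ contribute nothing. If the arcs with $\mu_a=1$ have $\sum\delta_a\ge\theta d/4$, the second allocation supplies divergence at least one, by (2.3).

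Otherwise, the random arcs of $A_{p,q}$, of which there are at most $4s$, have $D:=\sum\delta_a\ge\theta d/2$. Their means are $\theta$ or $1-\theta$. Apply (2.3), to the complementary outcome in the latter case, and then Cauchy–Schwarz. Their divergences sum to at least
$$\sum_a\frac{\delta_a^2}{2(\theta+\delta_a)}\ge\frac{D^2}{2(4s\theta+D)}\ge\frac{\theta d^2}{36s},$$
so the third allocation supplies divergence at least one.

By (5.4), we therefore have
$$T^*\le K^3+\frac{4(K+m(\kappa+m))}{\theta d}+\frac{108ms^2}{\theta d^2}\le\frac{CK}{\theta d}.$$
Together with (5.2), this yields an instance with $\mathbb E\tau/T^*\ge c\,md\ge cK(\ell/u)^{2/3}$.

### 5.3. Hidden Defeats

Take $\theta=1$, and let $m=s$ be the largest even integer at most $v/100$. Since $v\ge c_0^{-2/3}\ell$, we have $s\ge v/200\ge64\ell$, and (5.1) holds.

All outcomes are now deterministic. By (2.1) and (2.3), an allocation separates $(p,q)$ if it gives at least $2/(S_p-S_q)$ to each arc of $A_{p,q}$ with mean one. On a regular instance, add together:

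1. $10/K$ on every pair;
2. $2/s$ on every pair containing a champion;
3. $2/d$ on every pair won by the leader or lost by a challenger.

Members of $I_0$ are at least $K/5$ above the fillers. Champions are at least $s$ above the challengers, and the leader is at least $d$ above them. Since $d\le s$, all required pairs are separated. Using $\kappa\le v\le200s$ and $v^{3/2}\ge K\sqrt\ell$,
$$T^*\le5K+\frac{2\kappa K}s+\frac{2(K+m(\kappa+m+3s))}d\le C\frac{v^{3/2}}{\sqrt\ell}.$$
Now (5.2) yields an instance with $\mathbb E\tau/T^*\ge cK(\ell/v)^{1/2}$.

Both families have $\Delta\ge K^{-3}$. Choosing the one with the larger bound proves Theorem 2. $\square$

### 5.4. The Optimal Worst-Case Ratio

Define
$$\rho(K,\kappa,\alpha)=\inf_{\alpha\text{-correct procedures}}\ \sup_{\nu:\ \Delta\ge K^{-3}}\ \frac{\mathbb E_\nu\tau}{T^*(\nu)\,\ell}.$$
The restriction on $\Delta$ serves to bound the logarithm $\Lambda$.

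**Corollary 1.** *For outcomes in $[0,1]$, all $1\le\kappa<K$ and all $0<\alpha\le0.1$,*
$$c\,(1+\Psi/\ell)\le\rho(K,\kappa,\alpha)\le C\,(1+\Psi/\ell)\log^3K.$$
*Uniformly in $\kappa$, we have $\rho\to1$ if $\ell/(K\log^3K)\to\infty$, and $\rho\to\infty$ if $\ell/K\to0$.*

*Proof.* The lower bound is Theorem 2. Lemma 1(b) gives $T^*\le K^9$, so $\Lambda\le10\log K+\log\ell$.

If $\ell\le K$, then $\Lambda\le11\log K$ and $\Psi\ge\sqrt{K\ell}$. Theorem 1 gives the upper bound, and the lower bound gives $\rho\ge c\sqrt{K/\ell}$.

If $\ell=Kx$ with $x>1$, then $\Psi=K$ and $K\Lambda^3/\ell\le(11\log K+\log x)^3/x$. This is at most $C\log^3K$, and it tends to zero when $x/\log^3K\to\infty$. Theorem 1 and Lemma 1(a) give the remaining claims. $\square$

## 6. Conclusion and Future Work

For bounded comparisons, we have replaced the consistency guarantee for top-$\kappa$ Borda selection by a finite-sample bound with the exact leading constant. For gaps of at least $K^{-3}$, the worst-case ratio of our procedure to $T^*\ell$ is optimal within a factor $O(\log^3K)$, for every subset size and every $\alpha\le0.1$. The lower bound also shows that no procedure can stay within a constant factor of $T^*\ell$ on all instances unless $\alpha$ is exponentially small in $K$.

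Several questions remain. The logarithmic factors are unlikely to be sharp. When $\ell$ is much larger than $K$, we do not know whether the lower-order term $\sqrt{K\ell}$ is necessary. The constants and the grid were chosen for the proofs, and the procedure has not been tested empirically.

Our results do not cover Gaussian outcomes, which Groves and Branke also consider. Some restriction beyond finite variance is unavoidable, since a distant atom of tiny mass can change a mean at arbitrarily small divergence and so make $T^*$ infinite. It would be interesting to find the analogue of $\Psi$ under known moment bounds or under stochastic transitivity.

## Appendix

**Proof of Lemma 1.** We use the following fact several times. Mixing any law into the second argument of a divergence, with weight $\xi$, raises the divergence by at most $-\log(1-\xi)$.

(a) Assume $\mathbb E\tau<\infty$, and let $N_e$ count the samples of $e$. Let $\nu'$ have a unique best subset other than $I$. The chain rule and data processing give the change-of-measure inequality of Kaufmann et al. (2016):
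$$\sum_e\mathbb E_\nu[N_e]\,\mathrm{KL}(\nu_e,\nu'_e)\ge\mathrm{kl}(1-\alpha,\alpha)\ge\log\frac1{2.4\alpha}\ge\ell-1 .$$

Now suppose only that $S_q(\nu')\ge S_p(\nu')$ for some $p\in I$ and $q\notin I$. Mix into $\nu'$, with weight $\xi$, a deterministic transitive instance in which $q$ beats $p$. For all small $\xi>0$ the scores are distinct and $S_q>S_p$. Letting $\xi\to0$ extends the inequality to $\nu'$. Thus $n_e=\mathbb E_\nu N_e/(\ell-1)$ separates all required pairs.

If $\nu$ is binary, the first inequality of (2.3) shows that only binary $\nu'$ need be considered. In that case correctness on binary instances is enough.

(b) We have $\sum_ac_a^2=2K$. If $S_p-S_q\ge D$ and $S_q(\nu')\ge S_p(\nu')$, then (2.1) and Cauchy–Schwarz give $\sum_a(\mu_a-\mu'_a)^2\ge D^2/(2K)$. By Pinsker's inequality, the divergences sum to at least $D^2/K$. This proves the first claim and the upper bound on $T^*$.

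For the lower bound, take $p\in I$ and $q\notin I$ with $S_p-S_q=\Delta$. On each arc of $A_{p,q}$, mix in an atom at zero with weight $\Delta/(K-1+\Delta)$. By (2.1), the two scores become equal. Each divergence is at most $\log(1+\Delta/(K-1))\le\Delta/(K-1)$, so $T^*\ge(K-1)/\Delta\ge1$.

(c) Take an allocation that separates all required pairs and has total at most $2T^*$. Put $t_i=\sum_{j\ne i}n_{\{i,j\}}$, so that $\sum_it_i\le4T^*$. By reversing outcomes, it suffices to treat $i=p\in I$. Let $q\notin I$ have score $S_{(\kappa+1)}$.

Put $H=S_p+\mu_{p,q}\le K$ and $\xi=g_p/H$. Since $H-g_p=S_q+\mu_{p,q}\ge1$, we have $\xi\le1-1/K$. Mix an atom at zero into every $\nu_{p,j}$ with weight $\xi$. This lowers $S_p-S_q$ by exactly $\xi H=g_p$. By convexity, each divergence is at most $-\log(1-\xi)\le2\xi\log K$. Separation gives
$$2t_p\log K\ge H/g_p\ge\max\{1,H_p/g_p\}.$$

For the second inequality, let $\nu'_{p,j}$ have density $1-\xi_j(x-\mu_{p,j})$ with respect to $\nu_{p,j}$, where
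$$\xi_j=\min\{1/2,\ 1/(\sigma_{p,j}\sqrt{t_p})\}.$$
For $|y|\le1/2$ we have $-\log(1-y)\le y+0.8y^2$. Each divergence is therefore at most $0.8\xi_j^2\sigma_{p,j}^2\le0.8/t_p$. The weighted sum is below one, so separation forces $S_p(\nu')>S_q(\nu')\ge S_q$. The score of $p$ has fallen by $\sum_j\xi_j\sigma_{p,j}^2$, so this sum is less than $g_p$, as required.

(d) Any $m$ alternatives have total score at least $m(m-1)/2$, from their games against each other. The same holds for the quantities $K-1-S_i$. So at most $2y+1$ indices in $I$, and at most $2y+1$ outside it, have $H_i\le y$.

Each $p\in I$ has the highest score in $\{p\}\cup I^c$, which gives $H_p\ge(K-\kappa)/2$. Symmetrically, $H_q\ge\kappa/2$ for $q\notin I$. $\square$

**Proof of Lemma 2.** Regard the results for each pair as an i.i.d. sequence drawn in advance. The case $n=0$ is trivial. Fix $a$, $x$ and $1\le n\le B$. Write $d=d_a(x)$, and let $F_n$ be the sum of $f$ over the first $n$ results. Note that $R\ge2$.

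For $y\le R$ we have $y^2\le(2+R)(e^{-y}-1+y)$. For $y\le0$ this follows from Taylor's formula, and for $y\ge0$ from $e^{-y}\ge(2-y)/(2+y)$. Since $\mathbb Ee^{-f}\le1$ by (4.2), we obtain $\mathbb Ef^2\le2Rd$. Bernstein's inequality, with $|f-d|\le2R$, shows that with probability at least $1-2e^{-6R}$,
$$|F_n-nd|\le\sqrt{24R^2nd}+8R^2\le\varepsilon nd+7R^2/\varepsilon .$$

By (4.2) and independence, $\mathbb E[W_a(x,n)e^{-F_n}]\le1$. Hence $\log W_a(x,n)\le F_n+6R$ with probability at least $1-e^{-6R}$.

For the reverse bound, let $\lambda^*$ be the maximiser and put $\xi=1/(n+1)$. The points $(1-\xi)\lambda^*+\xi\lambda'$, for $\lambda'\in[0,1-h]$, fill a fraction $\xi$ of the range of integration. At each of them, every factor of the integrand is at least $1-\xi$ times its value at $\lambda^*$. Therefore
$$\log W_a(x,n)\ge F_n+\log\big(\xi(1-\xi)^n\big)\ge F_n-1-\log(n+1)\ge F_n-2R.$$

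Since $6R\le R^2/\varepsilon$, the stated inequality fails with probability at most $3e^{-6R}$. There are at most $4K^2B^2\le4B^4$ triples $(a,x,n)$, so the total failure probability is at most $12B^4/(4B)^6\le B^{-2}$. $\square$
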